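# Reliable Routing on Random Ladders: Sinai Barriers for Thompson Sampling and Polynomial Discovery by Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) can take factorially long to discover a route made of many unobserved private edges. The known examples are constructed for this purpose. We ask whether long delays also occur when link reliabilities are i.i.d. and routes overlap so much that each has only one private edge. We determine the order of the logarithm of the delay on the directed two-row grid of length $n$, under semi-bandit feedback. If links fail with probability of order $\varepsilon$, standard TS first selects the best route at a time $\tau$ with $\log\tau\asymp\sqrt n\,\log(1/\varepsilon)$ in probability. This holds for every $\varepsilon$ between $1/n$ and a small constant. For fixed $\varepsilon$, the explored range grows like $(\log t)^2$, as in Sinai's random walk. We also prove that route-calibrated TS makes only polynomially many substantially suboptimal selections on every acyclic network in which each route has a private edge. At $\varepsilon=1/n$, calibration thus reduces the discovery time on a typical ladder from $n^{\Theta(\sqrt n)}$ to $n^{O(1)}$.

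## 1 Introduction

In reliable routing, a learner repeatedly picks a route whose success probability is the product of unknown link reliabilities. TS draws one posterior sample per link and picks the route with the largest sampled product. Under uniform priors, this rule rarely tries a route with many unobserved links.

Anonymous (2027) quantifies the effect on path-traps: if every target has $m$ edges that no competitor uses, discovery takes roughly $m!$ rounds. That paper removes the delay on its instances with the prior $\mathrm{Beta}(1,\lambda/H)$, called Route-Calibrated Thompson Sampling (RC-TS). It also reports that standard TS does well on ordinary benchmarks, including grids.

Overlap is a plausible explanation for this contrast. In a grid, the learner can move between routes by changing two edges at a time. Figure 1 shows the simplest case.

```
source o--u1--o--u2--o-- ... --un--o
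       |r0    |r1    |r2           |rn
       o--d1--o--d2--o-- ... --dn--o goal
```
*Figure 1: The ladder. Edges point right or down. Route $\pi_i$ uses rung $r_i$, its only private edge.*

We study two questions. *Does overlap remove the barrier when reliabilities are i.i.d.?* And *does calibration still work when many overlapping competitors decide which edges are observed?*

The first answer is no. Route cost is essentially a random walk in the index $i$, so ridges of height $\varepsilon\sqrt n$ separate the first choice from the optimum. Crossing a ridge turns out to be as hard as drawing optimistic samples on $\sqrt n$ unobserved edges at once. The second answer is yes for a class containing all ladders and trees. Our contributions are:

1. We prove matching bounds on $\log\tau$ for standard TS from a cold start on random ladders.
2. We bound the regret of RC-TS with arbitrarily many adaptive competitors, provided each route has a private edge.
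3. We derive both results from a posterior estimate that is valid under any adaptive selection rule.

## 2 Related Work

**Lower bounds for combinatorial TS.** Wang & Chen (2018) and Zhang & Combes (2021) prove exponential and factorial delays using disjoint actions. The latter remark that their examples extend when the optimal path shares few edges with the others. Sharon & Zhang (2026) observe failure on an adversarial path-trap and good performance on random benchmarks. Anonymous (2027) allows overlap among targets, with a single competitor. All of these instances are designed. Ours is i.i.d., and all but one edge of the optimal route are shared.

**Upper bounds.** The general bound of Perrault et al. (2020) contains a term $(m^2/\Delta_{\min})^{O(m)}$, where $m$ is the action size. On our ladder with $\varepsilon=1/n$, this is $\exp(O(n\log n))$. Zhang & Combes (2024) and Jin et al. (2026) obtain polynomial regret by inflating or coupling the samples. For RC-TS, Anonymous (2027) bounds first discovery and leaves multiple competitors and cumulative regret open.

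**Random environments and techniques.** The $(\log t)^2$ scale is that of Sinai (1982). The selected index is not a Markov chain, so that theory does not apply directly. Our concentration argument combines chaining with randomized telescoping, as in Rhee & Glynn (2015). Counting optimistic rounds follows the approach of Agrawal & Goyal (2012).

## 3 Problem Formulation

**Reliability and regret.** The network is acyclic with edge set $E$, and a route is a source–goal path. Edge $e$ fails with probability $q_e=1-p_e\le 1/2$, independently across edges and rounds. Its *cost* is $h_e=-\log p_e$. For an edge set $P$, we write $h(P)=\sum_{e\in P}h_e$, and likewise for other edge quantities. Route $\pi$ has reliability $\mu(\pi)=e^{-h(\pi)}$ and gap $\Delta(\pi)=\mu^\star-\mu(\pi)$. Feedback is semi-bandit: every edge of the selected route $\pi_t$ is observed.

**Component-wise Thompson sampling.** Let edge $e$ currently have $S_e$ successes, $F_e$ failures and *count* $N_e=S_e+F_e$. TS draws independent $\tilde p_e\sim\mathrm{Beta}(1+S_e,b+F_e)$ and minimizes $\theta(\pi)$, where $\theta_e=-\log\tilde p_e$. Standard TS has $b=1$. RC-TS has $b=\lambda/H$, where $H$ bounds route length. The product rule for Beta variables gives

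$$\theta_e=Z_e+Y_e,\qquad Z_e=\sum_{j=S_e+1}^{N_e}\frac{\mathcal E_{e,j}}{j},\qquad e^{-Y_e}\sim\mathrm{Beta}(1+N_e,b).\tag{1}$$

Here the $\mathcal E_{e,j}$ are standard exponentials and all terms are independent.

**Segments and scales.** A *segment* is a contiguous part of a route. It is *monotone* if the counts are monotone along it. A *scale* is a power of two $s\ge1$. Define

$$a_e=\frac{s}{N_e+s},\qquad A_s(P)=\sum_{e\in P}a_e,\qquad V_s(P)=s\sum_{e\in P}q_ea_e.$$

*Tilting* by $s$ adds $s$ to the rate of each exponential summand, and $Q_s$ denotes the tilted law. We write $K_s^Z(P)$ for the Kullback–Leibler divergence of $Q_s$ from the posterior, restricted to the summands of $Z(P)$. Constants $c,C$ may change from line to line.

## 4 The Sinai Discovery Barrier

### 4.1 A Posterior Estimate for Monotone Segments

Adaptive selection can bias each edge estimate, and these biases could add up along a long route. Monotone counts prevent this.

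**Proposition 1 (Monotone segments).** Suppose there are at most $|E|$ routes, selected by any adaptive rule. Fix $\delta\in(0,1/2)$ and $\bar s\ge2$, and let $\Lambda=\lceil C_0\log(|E|\bar s/\delta)\rceil$. With probability at least $1-\delta$, the following holds in every round, for every monotone segment $P$, scale $s\le\bar s$ and integer $0\le k\le\Lambda$. With $V=V_s(P)$ and $\Upsilon=V/s+2^{-k}q(P)+(k+1)\Lambda$,

$$-5V-C\Lambda\le s\big(\mathbb E_{Q_s}Z(P)-h(P)\big)\le-\tfrac34V+C\Upsilon,\qquad K_s^Z(P)\le C(V+\Upsilon).\tag{2}$$

The constants $C_0$ and $C$ are absolute.

*Proof sketch.* The leading error is a sum of centered failure counts with monotone, data-dependent weights. We write these weights as an average of fixed arrays with short descriptions, and control each array by a supermartingale. Appendix A gives the proof. □

### 4.2 Discovery Time and Regret

**Definition 1 (Random ladder).** The routes are $\pi_i=(u_1,\dots,u_i,r_i,d_{i+1},\dots,d_n)$ for $0\le i\le n$. Failure probabilities are $q_e=\varepsilon w_e$. The $w_e$ are i.i.d. with a fixed bounded density on $[w_0,1]$, where $w_0>0$.

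Let $I_t$ be the index selected in round $t$. Let $\tau$ be the first selection of the optimal route, and let $\tau_\ell=\inf\{t:|I_t-I_1|\ge\ell\}$. Probabilities include the draw of the ladder.

**Theorem 1 (Sinai law for standard TS).** There is an absolute $\varepsilon_0>0$ with the following property. Let $\varepsilon=\varepsilon_n\in[1/n,\varepsilon_0]$ and $\delta>0$. There are $c,C>0$, depending only on $\delta$ and the law of $w_e$, such that each statement below holds with probability at least $1-\delta$ for large $n$.

1. The discovery time satisfies
$$c\sqrt n\,\log(1/\varepsilon)\le\log\tau\le C\sqrt n\,\log(1/\varepsilon).$$
2. For any given $\ell$ with $n^{2/3}\le\ell=o(n)$, we have $c\sqrt\ell\log(1/\varepsilon)\le\log\tau_\ell\le C\sqrt\ell\log(1/\varepsilon)$.
3. If $\varepsilon=1/n$, the cumulative pseudo-regret is at least $cT/\sqrt n$ for all $T\le e^{c\sqrt n\log n}$.

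*Proof sketch.* The terms $Y_e$ penalize long, poorly observed segments, which limits how fast the explored interval can grow. A valley is therefore well measured by the time TS reaches the next ridge. This gives $\log\tau\ge c\sqrt n$.

The factor $\log(1/\varepsilon)$ comes from a dichotomy. If the observed edges retain much uncertainty, TS replays them far more often than it tries new ones. If they retain little, replaying uses up that uncertainty before the ridge is crossed.

For the upper bound, some route between the median past choice and the optimum always has the right amount of uncertainty to look optimal with probability $\varepsilon^{O(\sqrt n)}$. Appendices B–D give the proof. □

## 5 Route-Calibrated Thompson Sampling

**Theorem 2 (Many adaptive competitors).** Suppose every route contains an edge that lies on no other route. Let $\Delta,\delta\in(0,1/2)$ and $T\ge1$. With probability at least $1-\delta$, RC-TS satisfies

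$$\#\{t\le T:\Delta(\pi_t)>\Delta\}\le\Big(\frac{|E|}{\Delta\delta}\Big)^{C_\lambda}\log(2T),\tag{3}$$

where $C_\lambda$ depends only on $\lambda$.

*Proof sketch.* The optimal route splits into two monotone segments. Proposition 1 makes its term $Z$ nearly optimistic with inverse-polynomial probability in every round, and calibration does the same for $Y$. Appendix E gives the proof. □

The class includes ladders, trees whose leaves are joined to the goal, and any number of parallel paths. Taking $\Delta=\delta$ to be a small negative power of $T$ gives expected regret $O_\lambda(|E|^{C_\lambda}T^{1-c_\lambda})$ with $c_\lambda>0$.

**Corollary 1 (Separation on typical instances).** On the random ladder with $\varepsilon=1/n$, standard TS has $\tau=n^{\Theta(\sqrt n)}$ in probability. RC-TS has $\tau\le n^{O_\lambda(1)}$ with probability $1-o(1)$.

*Proof.* Each route has its own rung, whose cost has density $O(n)$. With probability $1-O(1/n)$, all route costs therefore differ by at least $n^{-4}$. Reliabilities are bounded below by a constant. Apply (3) with $\Delta=n^{-5}$, $\delta=1/n$ and $T$ a large power of $n$. □

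## 6 Discussion and Conclusion

A discovery barrier needs neither a designed instance nor routes with many private edges. On the ladder, overlap reduces the effective number of unobserved edges from $n$ to $\sqrt n$, and calibration makes discovery polynomial when $\varepsilon=1/n$.

Our proofs cover semi-bandit feedback only. They do not identify a limit law for $\log\tau$, and the exponent in (3) is not optimized. Square grids remain open, because counts along their routes need not split into a few monotone segments.

## A Proof of Proposition 1

Let $\xi_{e,1},\xi_{e,2},\dots$ be the successive failure indicators of edge $e$, drawn in advance. Put $W_e=F_e-q_eN_e$. Each event below fails with probability $O(e^{-\Lambda})$ for a fixed oriented segment, scale and index $j\le\Lambda$. There are at most $2|E|^3$ oriented segments, so a union bound applies when $C_0$ is large.

### A.1 Monotone Weights

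**Lemma 1.** Fix an oriented segment $P$ and a scale $s$. With probability $1-O(e^{-\Lambda})$, in every round and for all nonincreasing weights $0\le c_e\le a_e$,
$$\Big|\sum_{e\in P}c_eW_e/p_e\Big|\le V/8+C\Lambda.$$

*Proof.* For an array $\psi$, put
$$\langle\psi\rangle=\sum_e\sum_{i\le N_e}\psi_{e,i}(\xi_{e,i}-q_e)/p_e,\qquad\|\psi\|^2=\sum_{e,i}q_e\psi_{e,i}^2.$$
Let $\kappa=10^{-3}$. Take a countable family of fixed arrays bounded by $500$, with weights $\omega(\psi)$ summing to at most one. For $|z|\le1$ we have $\mathbb Ee^{z(\xi-q)}\le e^{qz^2}$. By Ville's inequality, except with probability $2e^{-\Lambda}$, all arrays satisfy in all rounds
$$|\langle\psi\rangle|\le4\kappa\|\psi\|^2+\kappa^{-1}\big(\log(1/\omega(\psi))+\Lambda\big).\tag{4}$$

**The family.** Represent the edges as consecutive intervals of lengths $sq_e$, starting at $0$. For a real interval $J$, let $1_J(e)$ be the fraction of the interval of $e$ lying in $J$. Set $\chi_{j,J}(e,i)=2^{-j}1_J(e)\mathbf 1\{i\le2^js\}$. For a $j_0=O(\Lambda)$ chosen below, use the arrays
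$$\psi=\sum_{j=1}^{j_0}\big(\chi_{j,[0,2^jm_j]}+2l_j^3\,\chi_{j,J_j}\big).$$
Here $m_j\ge0$ and $0\le l_j\le2j$ are integers, and $J_j$ is a dyadic subinterval of $[2^jm_j,2^j(m_j+1)]$ of length $2^{j-l_j}$.

These arrays are bounded by $\sum_j(1+16j^3)2^{-j}=417$. Give them the weights $\omega=\prod_j(m_j+2)^{-2}2^{-2l_j-1}$. The inner product of $\chi_{j,J}$ and $\chi_{j',J'}$ is at most $2^{-|j-j'|/2}(2^{-j}|J|\cdot2^{-j'}|J'|)^{1/2}$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,
$$\|\psi\|^2\le12\sum_j\big(m_j+4l_j^62^{-l_j}\big).$$

**Reduction to prefixes.** For $\upsilon$ uniform on $[0,1]$,
$$c_e=\mathbb E\sum_{j\ge1}2^{-j}\mathbf 1\{c_e>2^{-j}(1+\upsilon)\}.$$
It suffices to treat a fixed $\upsilon$. The edges counted at level $j$ form a prefix $[0,y_j]$ and have $N_e<2^js$. We must therefore bound $\sum_j\langle\chi_{j,[0,y_j]}\rangle$, where $\sum_j2^{-j}y_j\le2V$.

Let $n_0=(|P|s)^2\Lambda$ and $j_0=\lceil\log_2(|P|n_0)\rceil$. Hoeffding's maximal inequality gives $s|W_e|/N_e\le1/|P|$ whenever $N_e\ge n_0$, except with probability $2|P|e^{-2\Lambda}$. The levels above $j_0$ then contribute at most $2\sum_e\min(2^{-j_0},2a_e)|W_e|\le4$.

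Round each remaining $y_j$ to a multiple of $2^{-j}$, upward for the upper bound and downward for the lower bound. Since $\xi\ge0$, this loses at most $\sum_j2^{1-j}\le2$.

**Randomization.** Binary expansion splits $[0,y_j]$ into $[0,2^jm_j]$ and at most one dyadic interval of each length $2^{j-l}$, $1\le l\le2j$. Choose the interval with index $l$, if present, with probability $1/(2l^3)$. With the remaining probability set $l_j=0$.

The resulting $\psi$ has mean $\sum_{j\le j_0}\chi_{j,[0,y_j]}$. Also $\sum_jm_j\le2V+1$ and $\mathbb El_j\le1$. Average (4), using $2\log(m+2)\le\kappa^2m+C$. The result is at most $98\kappa V+C\Lambda$. □

### A.2 Second-Order Terms

Call $e$ *irregular* if $4W_e>N_e+s$. A regular edge has $S_e+s\ge(N_e+s)/4$. Define
$$\zeta_e=\frac{sW_e^2}{(N_e+s)^2}+W_e\mathbf 1\{e\text{ irregular}\}.$$

**Lemma 2.** Outside the exceptional events, $\zeta(P)\le C\Upsilon$ for every monotone segment in every round.

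*Proof.* Fix an edge and regard $W$ as a function of $N$. Ville's inequality with exponent $\log(1+z/q)$ gives, for $z,r>0$ and either sign,
$$\Pr(\exists N:\pm W\ge z(N+r))\le(1+z/q)^{-zr}.$$

Let $r=2^js$ and $X=\sup_NrW^2/(N+r)^2$. Only $z\le1$ is relevant, so $\Pr(X>y)\le2q^y$. Doob's inequality on dyadic ranges gives $\mathbb EX\le16q$. Hence $\mathbb Ee^{cX}\le1+Cq$.

Let $X'=\sup_NW\mathbf 1\{4W>N\}$. The maximal inequality for averages gives $\Pr(X'>0)\le4q$. The display with $(z,r)=(1/8,4y)$ gives $\Pr(X'>y)\le(1+1/(8q))^{-y/2}$. Together these imply $\Pr(X'>y)\le Cqe^{-cy}$.

The supremum $\zeta^{(j)}$ of $\zeta$ over $N+s\ge2^js$ is at most $2^{2-j}X+X'\mathbf 1\{X'>2^j/4\}$. Jensen and Cauchy–Schwarz yield $\mathbb Ee^{c\zeta^{(j)}}\le\exp(Cq2^{-j})$. By independence across edges, each segment $P'$ satisfies $\zeta^{(j)}(P')\le C2^{-j}q(P')+C\Lambda$ except with probability $e^{-\Lambda}$.

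Split $P$ into the segments where $2^js\le N_e+s<2^{j+1}s$, for $j<k$, and the segment where $N_e+s\ge2^ks$. On the former, $2^{-j}\le2a_e$. Summing proves the lemma. □

### A.3 Mean and Divergence

We drop the index $e$. The tilted mean of $Z_e$ is $\bar z=\sum_{j=S+1}^N1/(j+s)$.

**Lower bound.** Since $\log y\ge h+1-1/(py)$,
$$s\bar z\ge s\log\frac{N+s+1}{S+s+1}\ge sh+\frac{s}{N+s+1}\frac Wp-4sqa.$$
Sum over $P$ and apply Lemma 1.

**Upper bound.** We have $(pN+s)/(N+s)=(1-a)p+a\ge p^{1-a}$. Hence
$$s\bar z\le s\log\frac{N+s}{S+s}\le sh-sqa+\frac{sW}{S+s}=sh-sqa+\frac{aW}p+\frac{sW(W-qs)}{p(N+s)(S+s)}.$$
If $W\ge0$, the last term is at most $8\zeta$. If $W<0$, then $S+s\ge(N+s)/2$, and the term is at most $4\zeta+4\sqrt{sqa\zeta}\le sqa/8+36\zeta$. Lemmas 1 and 2 give the bound.

**Divergence.** A summand of rate $j$ contributes $g(s/j)$, where $g(y)=\log(1+y)-y/(1+y)$. Moreover,
$$g(s/j)\le\log^+(s/j)+3s^2/(j+s)^2.$$
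An irregular edge therefore contributes at most $4s\le16\zeta$. On regular edges the squared terms total at most $48\sum a^2F$. This is $O(V+\Lambda)$ by Lemma 1 with weights $a^2$.

Logarithmic terms occur only if $S<s$, which for a regular edge forces $a>1/8$. The edges with $a>1/8$ form a segment $P'$ with $sq(P')\le8V$. The $i$-th failure of an edge occurs by observation $S+i$. So these terms total at most
$$X''=\sum_{e\in P'}\sum_{i\le s}\xi_{e,i}\log(s/i).$$
For each fixed segment $P'$, we have $\mathbb Ee^{X''/2}\le e^{2sq(P')}$. Thus $X''\le4sq(P')+2\Lambda$ except with probability $e^{-\Lambda}$. This proves (2). □

## B Preliminary Estimates

### B.1 Tilting and Saturation

Let $X$ be a sum of independent exponentials, tilted by $s$ with divergence $K$. Since $g(y)\ge y^2/(2(1+y)^2)$, we have $s^2\operatorname{Var}_QX\le2K$. Comparing the summands one at a time gives
$$\log\mathbb Ee^{-sX}\le-s\mathbb E_QX,\qquad\log\mathbb Ee^{sX}\le s\mathbb E_QX+12K,$$
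the second provided all rates are at least $2s$.

Under $Q$, the log-likelihood ratio has mean $K$ and variance at most $2K$. Chebyshev's inequality yields
$$Q(B)\ge\tfrac12\quad\Longrightarrow\quad\Pr(B)\ge\tfrac14e^{-K-3\sqrt K}.\tag{5}$$
This remains true if different summands receive different tilts, or none.

A $\mathrm{Beta}(\alpha,\beta)$ variable is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ (Marchal & Arbel, 2017). With Hoeffding's maximal inequality, this shows that with probability $1-\delta$, in all rounds $t\le T$,
$$|\tilde p_e-p_e|\le z\quad\text{whenever}\quad N_e\ge C(1+b)z^{-2}\log(2|E|T/\delta).\tag{6}$$

### B.2 Standard TS on the Ladder

Write $u(j,i]=\{u_{j+1},\dots,u_i\}$, and likewise $d(j,i]$. The count of $u_k$ is the number of past selections with index at least $k$. The count of $d_k$ is the number of the others. Thus both lanes are monotone, as is a top-lane prefix followed by its rung.

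Let $U_i=h(u(0,i])-h(d(0,i])$. Up to a common constant, $h(\pi_i)=U_i+O(\varepsilon)$. The increments of $U/\varepsilon$ are i.i.d., symmetric and bounded, with variance at least $2\operatorname{Var}w_e$. Donsker's theorem applies along every sequence $\varepsilon_n$. The first choice $I_1$ is independent of $U$.

Put $L=\log(1/\varepsilon)$ and $\Theta_s(P)=\sum_{e\in P}\log(1+s/(N_e+1))$. The definitions give
$$A_s\le2\Theta_s,\quad A_s\le A_{2s}\le2A_s,\quad\Theta_s-\Theta_{s/2}\ge A_s/4,\quad w_0s\varepsilon A_s\le V_s\le s\varepsilon A_s.$$

Apply Proposition 1 with $\delta=1/n$, $\bar s=n^2$ and $k=\lceil\log_2n\rceil$. Then $L\le\Lambda=O(\log n)$ and $\Upsilon\le V_s/s+C\Lambda^2$. With probability $1-o(1)$ we also have, at all times,
$$F\le2\varepsilon N+\Lambda\tag{7}$$
for each edge and for the totals over each interval of rungs. This follows because $e^{F-2\varepsilon N}$ is a supermartingale.

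For $b=1$, the term $Y_e$ is exponential with rate $N_e+1$, and we tilt it too. Let $K_s$ be the total divergence, and let $\nu(s)=8\Lambda s$. Conditionally on the history, every monotone segment satisfies

$$\log\mathbb Ee^{-s(\theta-h)}\le-\Theta_s+5s\varepsilon A_s+C\Lambda,\tag{8}$$
$$s\mathbb E_{Q_s}(\theta-h)\le-\tfrac34V_s+C(A_s+\Lambda^2),\qquad K_s\le\Theta_s+C(V_s+\Lambda^2),\tag{9}$$
$$\log\mathbb Ee^{s(\theta-h)}\le C\big((1+s\varepsilon)A_s+\Lambda^2\big)\quad\text{if all counts are at least }\nu(s).\tag{10}$$

For (10), note that (7) gives $S_e\ge N_e/2\ge2s$, and that $\Theta_s\le2A_s$ at these counts.

**Two reference scales.** Let $s_*$ be the largest scale at most $c_0/\varepsilon$, for a small absolute $c_0\le1/20$. Set $\varepsilon_0=c_0/4$. Then $5s\varepsilon A_s\le\Theta_s/2$ for $s\le s_*$, and
$$K_{s_*/2}\le\Theta_{s_*}-5s_*\varepsilon A_{s_*}+C\Lambda^2.\tag{11}$$
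Let $s_0$ be the smallest scale at least $C_1/\varepsilon$, with $C_1$ large in terms of $w_0$. For $s\ge s_0$ we have $\Theta_s-\Theta_{s_*}\le A_s\log(s/s_*)\le CV_s$. Hence
$$s\mathbb E_{Q_s}(\theta-h)\le-V_s/2+C\Lambda^2,\qquad K_s\le\Theta_{s_*}+C(V_s+\Lambda^2).\tag{12}$$

**Pooling rungs.** Each $\theta_e$ is stochastically dominated by $\mathrm{Gamma}(F_e+1)/(S_e+1)$. For an index interval $J$, let $N_J,S_J,F_J$ be the totals over its rungs, and let $m_J=\min_{j\in J}\theta(r_j)$. The Poisson formula for Gamma tails gives
$$\Pr(m_J>y)\le\Pr\big(\mathrm{Poisson}(yS_J)\le F_J\big).$$
So $m_J$ is dominated by $\mathrm{Gamma}(F_J+1)/S_J$. By (7),
$$\mathbb Ee^{sm_J}\le C\qquad\text{if }s\le s_*\text{ and }N_J\ge\nu(s).\tag{13}$$

## C The Lower Bound

Fix $n^{2/3}/2\le\ell\le n$ and put $G=\sqrt\ell$. We bound the time needed to move a distance $\ell$ to the right, so we may assume $I_1+\ell\le n$. Reversing all edges exchanges left and right and gives the same bound to the left. The *frontier* $f$ is the largest index selected before the current round.

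Consider rounds $t\le e^x$, where $n^{1/4}\le x\le GL$. By Markov's inequality and a union bound, with probability $1-o(1)$ the actual samples in all these rounds satisfy the following, for all lane segments, index intervals and scales $s\le n^2$:

- (a) $s(\theta-h)\ge\Theta_s-5s\varepsilon A_s-2x$;
- (b) $s(\theta-h)\le C(1+s\varepsilon)A_s+2x$ if all counts are at least $\nu(s)$;
- (c) $m_J\le C(\varepsilon+x/N_J)$ if $N_J\ge8\Lambda$.

If index $I$ is selected and $j<I$, then
$$\theta(u(j,I])\le\theta(d(j,I])+\theta(r_j).\tag{14}$$
Suppose that $s\le s_*$, that $j$ attains $m_J$ with $N_J\ge\nu(s)$, and that all counts on $d(j,I]$ are at least $\nu(s)$. Then (a)–(c) give
$$s(U_I-U_j)+\tfrac12\Theta_s(u(j,I])\le CA_s(d(j,I])+5x.\tag{15}$$

### C.1 A Speed Limit

Let $z_t(k)$ be the $k$-th largest of $I_1,\dots,I_{t-1}$.

**Lemma 3.** There are a constant $C_2$ and $D=C\Lambda x$ such that, with probability $1-o(1)$, for all $t\le e^x$:

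1. $I_t\le z_t(\nu(s))+D$ whenever $s\le s_*$ and $t>C_2\nu(s)$;
2. $I_t\le I_1+C(\Lambda^2x+xt/s_*)$.

*Proof.* Write $\nu=\nu(s)$ and suppose $I_t>z_t(\nu)$. Apply (15) to $J=[z_t(2\nu),z_t(\nu)]$, and put $m=I_t-j$. The top counts on $(j,I_t]$ are below $2\nu$, so $\Theta_s/2\ge m/(68\Lambda)$. The bottom counts are at least $(C_2-2)\nu$, so $CA_s\le m/(136\Lambda)$ for large $C_2$.

By Hoeffding's inequality, $|U_i-U_j|\le C\varepsilon\sqrt{|i-j|\Lambda}$ for all $i,j$ with probability $1-o(1)$. Thus $m/(136\Lambda)\le5x+C\sqrt{m\Lambda}$, which proves part 1.

Next consider $2\le t\le C_2\nu(1)$. Beyond the frontier, top edges are unobserved and bottom edges have exactly $N=t-1$ observations. Average over these observations and use $j/(j-\frac12)\le(j+1)/j$. This gives $\mathbb Ee^{Z/2}\le\mathbb E\frac{N+1}{S+1}\le1/p$. Hence
$$\mathbb Ee^{(\theta(d_k)-\theta(u_k))/2}\le\frac1p\cdot\frac43\cdot\frac23<0.95,$$
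independently over $k$. The sample $\theta(r_f)$ is dominated by the maximum of $t$ standard exponentials. Use (14) and a union bound over $t$ and all fixed intervals. With probability $1-o(1)$, each such round moves the frontier by at most $Cx$.

After round $C_2\nu(s)$, part 1 shows that any $\nu(s)$ consecutive rounds move the frontier by at most $D$. The initial rounds and the $O(\Lambda)$ scales below $s_*$ contribute $O(\Lambda D)$. The remaining rounds contribute at most $D\lceil t/\nu(s_*)\rceil$. This proves part 2. □

### C.2 The Bound $\log\tau_\ell\ge cG$

Brownian motion is continuous and almost surely not monotone on $[1/2,1]$. So there is $\gamma\in(0,1)$, depending on $\delta$, such that with probability at least $1-\delta$:

- the oscillation of $U$ within distance $\ell$ of $I_1$ is at most $\varepsilon G/\gamma$;
- there are intervals $J<J'$ in $[I_1+\ell/2,I_1+\ell)$, each of length at least $\gamma\ell$, with $U_i-U_j\ge\gamma\varepsilon G$ for all $j\in J$ and $i\in J'$.

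From now on constants may depend on $\gamma$, and $\nu=\nu(s_*)$. Note that $\Lambda D=o(\ell)$.

By Lemma 3(2), reaching $J$ takes at least $cs_*\ell/x\gg\nu$ rounds. Each earlier round observes all bottom edges to the right of $\min J$. From then on, $A_{s_*}(d(j,i])\le Cx$ for $j\in J$ and $i\in J'$.

By Lemma 3(1), $N_J\ge\nu$ when TS first selects beyond $J$. Also, the first selection at or beyond $\min J'$ lies in $J'$. For this selection, (15) gives $s_*\gamma\varepsilon G\le Cx$. This is false for $x=cG$ with $c$ small. Hence TS does not reach $I_1+\ell$ by round $e^{cG}$.

### C.3 The Bound $\log\tau_\ell\ge cGL$

Let $\ell\ge n^{2/3}$ and $M=8/(w_0\gamma^2)$. Choose small constants $\kappa,\kappa',\eta$ in this order, with $\kappa'$ a power of two. By C.2 we may assume that $L$ exceeds any constant depending on them. Set $x=\eta GL\ge G$. Let $\sigma_2$ be the largest scale at most $\kappa L/\varepsilon$, and let $\sigma_1=\kappa'\sigma_2$.

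Put $i_0=\max(0,I_1-\lceil\ell\rceil)$ and $i_1=\min J'$. Stop at the first selection outside $[i_0,\max J']$. We show that stopping on the right by round $e^x$ has probability $O(\delta)$.

Apply C.2 with $\ell/2$. At a further cost $O(\delta)$ in probability, all bottom edges to the right of $\min J$ have counts at least $e^{cG}$ once $J$ is reached.

**Step 1: selections on the ridge.** Suppose $I\in J'$ is selected, and let $j$ attain $m_J$. In (14), use (b) at the largest scale, and use (c) with $x/\nu\le C\eta\varepsilon G$. For small $\eta$,
$$\theta(u(j,I])-h(u(j,I])\le-\gamma\varepsilon G/2.$$
Apply (a) at the scales $s_*$ and $\sigma_1$. For $\eta\le\kappa\kappa'\gamma/16$,
$$\Theta_{s_*}(u(j,I])\le4x,\qquad A_{\sigma_1}(u(\min J,I])\ge\gamma G/20.\tag{16}$$

Each unobserved edge contributes at least $L/2$ to $\Theta_{s_*}$. So a selection in $J'$ moves the frontier by at most $G$.

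Now sum the second inequality over all selections in $J'$. Edges with count at least $n^3$ contribute at most $1$ per selection. Before reaching that count, each edge contributes at most $\sum_{N<n^3}\sigma_1/(N+\sigma_1)\le C\sigma_1\Lambda$ in total. Therefore
$$\#\{\text{selections in }J'\}\le CG\Lambda^2/\varepsilon.\tag{17}$$

Call a round *late* if $f$ lies in the right half of $J'$. Apply (16) to the round in which $f$ was first selected. The terms of $\Theta$ increase along the top lane and decrease with time. Hence in late rounds
$$\Theta_{s_*}(u(i_0,f])\le Cx.\tag{18}$$
By Lemma 3(1), the top edges up to $\max J$ then have counts at least $\nu$.

A late round is *rich* if $A_{\sigma_2}(u(\min J,f])\ge MG$, and *poor* otherwise. It is an *advance* if $f<I_t\le\max J'$.

**Step 2: poor advances cover at most a fifth of the right half.** Suppose poor advances start from $f_1<f_2$ in rounds $t_1<t_2$, with $2MG\le f_2-f_1\le20MG$. If fewer than $\sigma_2$ selections fall in $J'$ during $[t_1,t_2)$, then all edges of $u(f_1,f_2]$ have counts below $\sigma_2$ in round $t_2$. That round would be rich.

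So we may sum the second inequality of (16) over the first $\sigma_2$ such selections. An edge with count $N$ in round $t_1$ contributes at most
$$\sum_{k<\sigma_2}\frac{\sigma_1}{N+k+\sigma_1}\le4\sqrt{\kappa'}\,\sigma_2\cdot\frac{\sigma_2}{N+\sigma_2}.$$
For $N\le\sigma_2$, this follows by bounding each term by $\sqrt{\sigma_1/(k+1)}$. For $N>\sigma_2$, bound each term by $\sigma_1/N$.

In round $t_1$ we have $A_{\sigma_2}(u(\min J,f_2])\le21MG$. Hence $\gamma/20\le84M\sqrt{\kappa'}$, which is false for small $\kappa'$. Consequently the poor advances starting in any interval of length $20MG$ have total length at most $2MG+G\le3MG$.

**Step 3: slopes in a rich round.** Condition on the history and define
$$\Gamma=\min_{i_0\le i<i_1}\big[\theta(r_i)+\theta(d(i,f])-\theta(u(i,f])\big],\qquad\varphi(y)=-\log\Pr(\Gamma\ge y).$$
The variable $\Gamma$ is a concave function of independent exponentials. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\varphi$ is convex. Let $\beta$ be its right derivative at $0$. We claim
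$$\frac{c}{\varepsilon L}\le\beta\le\frac{\varphi(4\varepsilon)-\varphi(0)}{4\varepsilon}\le\frac{L}{100\varepsilon}.\tag{19}$$
By (8), with conditional probability $1-o(1)$ every bottom segment has $\theta\ge h-\varepsilon G$. We use this in both directions.

*Upper slope.* Let $P_1=u(i_0,i_1-1]$ and $P_2=u(i_1-1,f]$. Richness and monotonicity give $A_{\sigma_2}(P_2)\ge\gamma MG$. Let $\sigma\in[s_0,\sigma_2]$ be the least scale with $A_\sigma(P_2)\ge\gamma MG$. Tilt $P_1$ by $s_0$ and $P_2$ by $\sigma$.

By (18), $V_{s_0}(P_1\cup P_2)\le Cx$. If $\sigma>s_0$, minimality gives $V_\sigma(P_2)\le2\kappa MGL$. So (12) bounds the divergence by $C(\eta+\kappa M)GL$.

Also by (12), the tilted mean of $(\theta-h)(P_2)$ is at most $-4\varepsilon G/\gamma+o(\varepsilon G)$. For each suffix of $P_1$, the mean is at most $o(\varepsilon G)$. By Kolmogorov's maximal inequality, all fluctuations are $o(\varepsilon G)$ with probability $1-o(1)$. Since $U$ oscillates by at most $\varepsilon G/\gamma$, we get $\Gamma\ge\varepsilon G$ with tilted probability at least $1/2$.

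For small $\kappa$ and $\eta$, (5) gives $\varphi(\varepsilon G)\le GL/100$. Convexity proves the upper bounds in (19).

*Lower slope.* Let $P_3=u(\max J,f]$ and $\Phi=\Theta_{s_*}(P_3)-5s_*\varepsilon A_{s_*}(P_3)\le Cx$. Bound $\Gamma$ by its term at the index attaining $m_J$. This index is independent of the lane samples. Chernoff's bound with (8), (10) and (13) gives
$$\varphi(0)\ge\Phi+s_*\gamma\varepsilon G-C\Lambda^2.$$

Next tilt only $P_3$, by $s_*/2$. Control its suffixes by (9) and Kolmogorov's inequality. Control the suffixes of $u(i_0,\max J]$ by (10). In view of (18), $\Gamma\ge-C\varepsilon x$ with tilted probability at least $1/2$. By (5) and (11),
$$\varphi(-C\varepsilon x)\le\Phi+C\sqrt x+C\Lambda^2.$$
Subtracting and using convexity gives $\beta\ge cG/(\varepsilon x)$. This proves (19).

**Step 4: rich advances cover $o(\ell)$.** If $I_t=f+m$ with $m\ge1$, then
$$\Gamma\ge\theta(u(f,f+m])+\theta(r_{f+m})-\theta(d(f,f+m]).$$
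The right side is independent of $\Gamma$. Its first two terms consist of $m+1$ standard exponentials. By (7) and their large counts, the bottom edges satisfy $\mathbb Ee^{\beta\theta_e}\le e^{3\varepsilon\beta}$. Since $\varphi(y)\ge\varphi(0)+\beta y$ for all $y$, (19) gives
$$\Pr(I_t=f+m)\le e^{-\varphi(0)}\beta^{-m-1}e^{3\varepsilon\beta m}\le e^{-\varphi(0)}\varepsilon^{0.99+0.96m}.$$

We compare this with the chance that route $f$ beats all routes in $[i_0,i_1)$. Let $\mathcal L(y)$ be the likelihood that rung $r_f$ has failure probability $y$, and let $q$ be the true value. Let $B_f\ge1$ be the running maximum of the mean-one martingale $\int_0^1\mathcal L/\mathcal L(q)$.

The posterior gives $[0,3q]$ mass at least $q/B_f$. Indeed, if the mode is at least $2q$, then $\int_q^{2q}\mathcal L\ge q\mathcal L(q)$. Otherwise the density is nonincreasing on $[2q,1]$, and the mass is at least $q$. Thus
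$$\Pr(I_t\notin[i_0,i_1))\ge\Pr(\theta(r_f)<4\varepsilon)\,e^{-\varphi(4\varepsilon)}\ge w_0B_f^{-1}\varepsilon^{1.04}e^{-\varphi(0)}.$$
In a rich round we therefore have
$$\Pr(I_t=f+m)\le B_f\,\varepsilon^{0.9m}\,\Pr(I_t\notin[i_0,i_1)).\tag{20}$$

Sum over late rounds, stopping also at the first violation of any estimate above. By (17), the probabilities $\Pr(I_t\notin[i_0,i_1))$ have expected sum at most $CG\Lambda^2/\varepsilon$. Rich advances with $B_f\le n^{0.1}$ thus have expected total length at most $Cn^{0.2}G\Lambda^2=o(\ell)$.

By Ville's and Markov's inequalities, with probability $1-o(1)$ all rungs always have $B_f\le n^2$, and at most $\ell n^{-0.05}$ rungs in $[I_1,I_1+\ell]$ ever have $B_f>n^{0.1}$. By (20), with probability $1-o(1)$ no rich advance is longer than $10\log n$. The remaining rich advances therefore also have total length $o(\ell)$.

**Conclusion.** Stopping on the right requires advances that cover all but $G+D=o(\ell)$ of the right half of $J'$. Steps 2 and 4 exclude this. Adding the symmetric case gives $\tau_\ell>e^{cGL}$ with probability $1-O(\delta)$. □

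## D The Upper Bound and Proof of Theorem 1

**Lemma 4.** Let $n^{2/3}\le\ell\le n$ and $G=\sqrt\ell$. Let $i^\circ$ be the best index in $\Omega=[I_1-\ell,I_1+\ell]\cap[0,n]$. With probability at least $1-\delta$, TS selects $i^\circ$ or an index outside $\Omega$ by round $e^{CGL}$.

*Proof.* With probability $1-\delta/2$, route costs on $\Omega$ differ by at most $\varepsilon G/\gamma$, for a suitable $\gamma$. Choose $V^\circ=CG$ so that $V^\circ/(4s_0)\ge\varepsilon G/\gamma+\varepsilon$.

Consider a round $t>n^3$ before the stated event. The route at a median of the past indices has all lane counts at least $(t-1)/2$, so its $V_{s_0}$ is $O(1)$. Moving to a neighboring route changes $V_{s_0}$ by $O(1)$. We choose an index $i$ and a scale $s$ as follows.

- If $V_{s_0}(\pi_{i^\circ})\ge V^\circ$, take $s=s_0$. Take $i$ between the median and $i^\circ$ with $V_s(\pi_i)\in[V^\circ,4V^\circ]$.
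- Otherwise take $i=i^\circ$ and the least $s$ with $V_s(\pi_i)\ge V^\circ$. Then $V_s\le4V^\circ$. The rung $r_i$ is unobserved, so $V_s/s\ge w_0\varepsilon$. In particular, $s$ exists and is at most $n^2$.

In both cases,
$$h(\pi_i)-V_s/(4s)\le h(\pi_{i^\circ})-w_0\varepsilon/4.$$

Tilt both monotone segments of $\pi_i$ by $s$. Since $\Theta_{s_*}\le CLA_{s_*}\le CLV_s$, (12) bounds the divergence by $CGL$. By (12), Chebyshev's inequality and (5),
$$\Pr\big(\theta(\pi_i)\le h(\pi_{i^\circ})-w_0\varepsilon/4\ \big|\ \text{history}\big)\ge\rho:=e^{-CGL}.$$

In such a round, any selected route in $\Omega$ has sampled cost at least $w_0\varepsilon/4$ below its true cost. Apply (6) with $z=n^{-3}$, $T=e^n$ and failure probability $1/n$. This route has then been selected fewer than $n^8$ times. So at most $(n+1)n^8$ such rounds precede the stated event. By Markov's inequality, it occurs by round $n^{10}/\rho$, except with probability $o(1)$. □

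**Proof of Theorem 1.** The minimizer of Brownian motion on an interval is unique, and its law has no atoms. Since $I_1$ is independent of $U$, there is $c>0$ for which the following holds with probability $1-\delta$: every route within distance $cn$ of $I_1$ costs at least $c\varepsilon\sqrt n$ more than the optimum.

Appendix C with $\ell=cn$ now gives the lower bound in part 1. It also gives part 3, because reliabilities are bounded below when $\varepsilon=1/n$. Lemma 4 with $\ell=n$ gives the upper bound in part 1.

The lower bound in part 2 is Appendix C. For the upper bound, apply Lemma 4 with radius $C'\ell$. For large $C'$, the best index in that window is at distance at least $\ell$ from $I_1$ with probability $1-\delta$. Rescaling $\delta$ completes the proof. □

## E Proof of Theorem 2

We may assume $\mu^\star\ge\Delta$, since otherwise no gap exceeds $\Delta$. An optimal route $\pi^\star$ then has $q(\pi^\star)\le\log(1/\Delta)$. There are at most $|E|$ routes.

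**Monotonicity.** Let $e^\star$ be private to $\pi^\star$. Let $e$ precede $e'$ on $\pi^\star$, with $e'$ no later than $e^\star$. Given any route through $e'$, follow it through $e'$ and then follow $\pi^\star$. By acyclicity this is a route. It contains $e^\star$, so it equals $\pi^\star$, and the given route contains $e$. Thus counts are nonincreasing up to $e^\star$. By symmetry they are nondecreasing afterwards.

**Optimism of $Z$.** Apply Proposition 1 with $k=0$ to both segments, so that $\Upsilon\le C\Lambda$. With $V=V_s(\pi^\star)$, Chebyshev's inequality and (5) give, in every round,
$$\Pr\big(s(Z-h)(\pi^\star)\le-V/2+C_3\Lambda\ \big|\ \text{history}\big)\ge e^{-C(V+\Lambda)}.$$
Choose $\bar s$ to be a scale, polynomial in $|E|/(\Delta\delta)$, with $C_3\Lambda/\bar s\le\Delta/8$. Take the least scale $s\le\bar s$ with $V\ge2C_3\Lambda$, or $s=\bar s$ if there is none.

Since $V_1\le q(\pi^\star)\le\Lambda$ and $V_{2s}\le4V_s$, we have $V=O(\Lambda)$. In both cases $Z(\pi^\star)\le h(\pi^\star)+\Delta/8$ with conditional probability at least $e^{-C\Lambda}$.

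**Optimism of $Y$.** This step is the argument of Anonymous (2027, Lemma 1). Each $1-e^{-Y_e}$ is dominated by an independent variable with distribution function $y^{\lambda/H}$. Put $y=\Delta/(16(1+\lambda))$. With probability at least $y^\lambda$, all these variables on $\pi^\star$ are at most $y$. Given this, their sum has mean at most $\lambda y\le\Delta/16$. Hence $e^{-Y(\pi^\star)}\ge1-\Delta/8$ with probability at least $y^\lambda/2$.

Call a round *optimistic* if the sampled reliability of $\pi^\star$ is at least $\mu^\star-\Delta/4$. By the independence in (1), each round is optimistic with conditional probability at least $\rho=(\Delta\delta/|E|)^{C_\lambda}$.

**Counting.** Apply (6) with $z=\Delta/(8|E|)$, and let $n_0$ be its threshold. Call a route *saturated* once it has been selected $n_0$ times. Its sampled reliability then stays within $\Delta/8$ of the truth through round $T$. At most $|E|n_0$ selections are of unsaturated routes.

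A saturated route selected in an optimistic round has gap at most $3\Delta/8$. Until some route with such a gap is saturated, every optimistic round therefore selects an unsaturated route. Stop this phase at round $T$, or when one of the estimates fails. Its expected length is at most $(|E|n_0+1)/\rho$. With probability $1-\delta$, its length is at most $(|E|n_0+1)/(\rho\delta)$.

After this phase, the largest sampled reliability is always at least $\mu^\star-\Delta/2$. Every saturated selection then has gap at most $5\Delta/8$. The number of rounds with gap above $\Delta$ is thus at most
$$\frac{|E|n_0+1}{\rho\delta}+|E|n_0.$$
Rescaling $\delta$ and increasing $C_\lambda$ proves (3). □
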